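# What an Increasing Hazard Rate Is Worth: Second-Order Minimax Estimation of a Survival Function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Knowing that a hazard rate increases does not lower the leading term of the minimax risk for the survival function. This paper determines the next term. The data are $n$ randomly censored lifetimes, followed over a finite period during which the censoring distribution is continuous. The loss is weighted integrated squared error. The hazard rate is bounded and nondecreasing, and need not be smooth.

The largest reduction of the Kaplan–Meier risk that can be guaranteed near a hazard rate $r$ is asymptotically $\kappa J(r)n^{-4/3}$. Here $J$ is an explicit integral, and $\kappa$ is a universal constant defined by a Gaussian problem, with $1/8<\kappa\le1$. One sequence of estimators attains this reduction at every $r$. Where $0<J(r)<\infty$, the assumption is therefore worth a definite multiple of $n^{2/3}$ additional observations.

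The Bayes estimator of Dykstra and Laud does not secure this gain. For a fixed regular extended gamma prior and Lipschitz censoring, its worst excess risk over Kaplan–Meier, in any neighborhood of any such hazard rate, is at least of order $(\log n/n)^{4/3}$.

## 1. INTRODUCTION

Dykstra and Laud (1979) placed a prior on increasing hazard rates and derived a continuous Bayes estimate of the survival function. They compared it with the estimate of Kaplan and Meier (1958) on one data set, and found the two to be close. Their comparison raises two questions. How much can any estimator gain over Kaplan–Meier by using the fact that the hazard rate increases? Does their estimator collect that gain?

To first order the answer to the first question is that nothing can be guaranteed. Kiefer and Wolfowitz (1976) showed that the empirical distribution function remains asymptotically minimax among concave distributions. Millar (1979) and Wang (1986) treated increasing hazard rates. Under strict curvature, the usual constrained and unconstrained estimates differ by only $n^{-2/3}$, up to logarithms; see Durot and Lopuhaä (2014) and Lopuhaä and Musta (2017) for censored data. These results do not say which estimate is better, or by how much.

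A finer theory exists for smooth distributions. Reiss (1981) and Falk (1983) showed that kernel smoothing improves on the empirical distribution function in the deficiency sense of Hodges and Lehmann (1970). Lemdani and Ould-Saïd (2001) considered censored data. The closest work to ours is that of Golubev and Levit (1996), who found the exact second-order minimax risk over Sobolev classes. An increasing hazard rate may jump anywhere, so this theory does not apply. To our knowledge, not even the order of the second term was known under monotonicity alone.

We find that term, and attain it with a nonlinear correction of the Kaplan–Meier estimate. Section 2 introduces the Gaussian problem that defines $\kappa$. Section 3 bounds the gain of every estimator, and Section 4 attains the bound. Section 5 treats the Dykstra–Laud estimator, whose posterior is known to be consistent (De Blasi, Peccati and Prünster, 2009). The longer proofs are collected in Section 6.

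## 2. A GAUSSIAN PROBLEM

Let $W$ be a standard Brownian motion, and suppose that we observe
$$U(s)=F(s)+W(s),\qquad F(s)=\int_0^sf,\qquad 0\le s\le L .$$
A *rule* is a measurable function $g(s)=g(s,U)$, used to estimate $F$ by $U-g$. Its gain over the estimate $U$ is
$$\mathcal G(g,f)=E\int_0^L\{W^2-(W-g)^2\}\,ds=E\int_0^L(2Wg-g^2)\,ds ,\tag{2.1}$$
which is concave in $g$. Let $\mathcal M_L$ be the set of nondecreasing $f:[0,L]\to[0,L]$, and define
$$\Gamma(L)=\sup_g\inf_{f\in\mathcal M_L}\mathcal G(g,f),\qquad \kappa=\liminf_{L\to\infty}\frac{\Gamma(L)}L .\tag{2.2}$$

Under a prior $\nu$ the best rule is $E[W(s)\mid U]$, and its average gain is
$$\Gamma_\nu=E\int_0^LE[W(s)\mid U]^2\,ds .$$
Estimates may be confined to the compact convex set of possible $F$ in $L^2$. The minimax theorem (Le Cam, 1986, Chapter 2) then shows that $\Gamma(L)$ is the infimum of $\Gamma_\nu$ over finitely supported priors on $\mathcal M_L$.

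By Brownian scaling, the best guaranteed gain for nondecreasing $f:[0,l]\to[0,d]$ is
$$l\,(d/l)^{-2/3}\,\Gamma(\lambda)/\lambda,\qquad \lambda=(d^2l)^{1/3}.\tag{2.3}$$

**THEOREM 2.1.** $1/8<\kappa\le1$.

**PROOF.** For $1\le s\le L-1$ put $D(s)=U(s)-\frac12\int_{s-1}^{s+1}U$ and $g=\frac32D^+$. Put $g=0$ elsewhere. The variable $D(s)$ is normal, with variance $1/6$ and covariance $1/4$ with $W(s)$. Its mean is $-\mu(s)$, where
$$\mu(s)=\tfrac14\int\{(1-|u-s|)^+\}^2\,df(u)\ge0,\qquad \int\mu\le L/6 .$$
Gaussian integration by parts, as in Stein (1981), gives $E\,WD^+=\frac14P(D>0)$ and $E(D^+)^2\le\frac16P(D>0)$. With $\Phi$ the standard normal distribution function,
$$E(2Wg-g^2)\ge\tfrac38\,\Phi(-\sqrt6\,\mu(s)).\tag{2.4}$$
Jensen's inequality now gives $\kappa\ge\frac38\Phi(-1/\sqrt6)>1/8$.

For the upper bound we use an extended gamma prior. Let $f(s)=\sum_{0\le i\le s/4}x_i$, where the $x_i$ are independent gamma variables of shape 4. The scale is $\sqrt L$ for $x_0$ and $\theta<1$ for the others. Let $p_i$ be the derivative of the log density of $x_i$, evaluated at $x_i$. These variables are centered, with $Ep_0^2=1/(2L)$ and $Ep_i^2=1/(2\theta^2)$ for $i\ge1$.

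The derivative of the log likelihood in $x_i$ is $W(L)-W(4i)$. Integration by parts in the posterior therefore gives
$$E[W(4i)\mid U]=E[p_i-p_0\mid U].$$
At $s=4(i+u)$, $0\le u\le1$, the variable $W(s)$ is the linear interpolation of $W(4i)$ and $W(4i+4)$ plus a Brownian bridge independent of $f$. So for $i\ge1$,
$$E\,E[W(s)\mid U]^2\le\frac{(1-u)^2+u^2}{2\theta^2}+\frac1{2L}+4u(1-u).$$
The first and last intervals contribute $O(1)$, and hence $\Gamma_\nu\le L\{2/3+1/(3\theta^2)\}+O(1)$.

The prior probability of $f\notin\mathcal M_L$ is $O(e^{-c\sqrt L})$. Estimates may be confined to $[0,L^2]$, so this event changes the average gain by $o(1)$. Thus $\Gamma(L)\le\Gamma_\nu+o(1)$. Let $\theta\uparrow1$. ∎

## 3. THE LARGEST POSSIBLE GAIN

Let $X_1,\dots,X_n$ be independent lifetimes with hazard rate $r$, cumulative hazard $H$ and survival function $S=e^{-H}$. They are censored on the right by independent, identically distributed times $C_i\le1$, which are independent of the lifetimes. We assume that $G(t)=P(C_i\ge t)$ is continuous on $[0,1]$ and that $G(1)>0$. Write
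$$y=SG,\qquad \sigma^2=r/y,\qquad h=n^{-1/3}.$$
Let $N(t)$ be the number of failures observed by time $t$, and let $Y(t)$ be the number of items at risk at $t$. The Nelson–Aalen and Kaplan–Meier estimates are
$$\hat H(t)=\int_0^t\frac{dN}Y,\qquad \hat S(t)=\prod_{s\le t}\{1-d\hat H(s)\}.$$

Fix a continuous weight $w>0$ on $[0,1]$. The risk of an estimator $T$, and its gain over $\hat S$, are
$$R_n(T,r)=E_r\int_0^1(T-S)^2w\,dt,\qquad \Delta_n(T,r)=R_n(\hat S,r)-R_n(T,r).$$
For $0\le m<B$, let $\mathcal R$ be the set of nondecreasing $r:[0,1]\to[m,B]$. It is compact in the $L^1$ metric, which we use throughout. With $r'$ the almost everywhere derivative, put
$$J(r)=\int_0^1w\,S^2\,(r/y)^{4/3}\,(r')^{-2/3}\,dt .\tag{3.1}$$
The integrand is taken to be $0$ where $r=0$, and $+\infty$ where $r>0$ and $r'=0$.

**THEOREM 3.1.** For every $r_0\in\mathcal R$ and every neighborhood $\mathcal U$ of $r_0$ in $\mathcal R$,
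$$\limsup_{n\to\infty}\;n^{4/3}\sup_T\inf_{r\in\mathcal U}\Delta_n(T,r)\le\kappa J(r_0).$$
The supremum is over all estimators, including those that depend on $G$ and $\mathcal U$.

The proof, in Section 6, joins many small copies of the Gaussian problem by independent random jumps. Those jumps prevent the data from revealing the error that $\hat S$ has accumulated over earlier copies.

## 4. ESTIMATORS THAT ATTAIN THE BOUND

The rules in (2.2) use the range of $f$, which is unknown in the life test. The next lemma, proved in Section 6, removes that requirement.

**LEMMA 4.1.** For every $\eta>0$ there are a length $L$ and a rule $g(s,v(U))$ with the following properties.

(a) The vector $v(U)$ is a linear function of finitely many values of $U$, and is unchanged when a linear function is added to $U$.

(b) The function $g$ is infinitely differentiable and has compact support.

(c) For every nondecreasing $f:[0,L]\to\mathbb R$, with $V=f(L)-f(0)$,
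$$\mathcal G(g,f)\ge L\{\kappa\,(V/L+\eta)^{-2/3}-\eta\}.\tag{4.1}$$

Given such a rule, put $\ell=Lh$ and $t_j=j\ell$. Let $\chi:(0,\infty)\to[0,1]$ be smooth, of compact support, and equal to 1 on $[\eta,1/\eta]$. Define
$$\hat U_j(s)=\frac{\hat H(t_j+hs)-\hat H(t_j)}{h^2},\qquad \hat\sigma_j^2=\frac{\hat H(t_{j+1})-\hat H(t_j)}{\ell\,Y(t_j)/n}.$$
At $t=t_j+hs$, $0\le s<L$, our estimate is
$$\tilde S(t)=\hat S(t)+h^2\,\hat S(t_j)\,\chi(\hat\sigma_j)\,\hat\sigma_j\;g\big(s,\,v(\hat U_j)/\hat\sigma_j\big).\tag{4.2}$$
No correction is made on a block without failures, or on the final incomplete block.

**THEOREM 4.1.** There is a sequence $\eta_n\to0$, not depending on $m$, $B$ or $G$, for which the estimators (4.2) satisfy
$$\liminf_{n\to\infty}n^{4/3}\Delta_n(\tilde S,r_n)\ge\kappa J(r_0)\qquad\text{whenever }r_n\to r_0\text{ in }\mathcal R .$$

**COROLLARY 4.1.** (a) For every $r_0\in\mathcal R$, the upper and lower limits in $n$ of
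$$n^{4/3}\sup_T\inf_{\|r-r_0\|_1<\delta}\Delta_n(T,r)$$
both tend to $\kappa J(r_0)$ as $\delta\to0$.

(b) If $m>0$, then
$$\lim_n n^{4/3}\sup_T\inf_{\mathcal R}\Delta_n(T,r)=\lim_n n^{4/3}\inf_{\mathcal R}\Delta_n(\tilde S,r)=\kappa\inf_{\mathcal R}J\in(0,\infty).$$
In particular, for all large $n$, $\tilde S$ has smaller risk than $\hat S$ at every $r\in\mathcal R$.

**PROOF.** Theorem 3.1 gives the upper bounds. If a lower bound failed, it would fail along a convergent sequence of hazard rates, contrary to Theorem 4.1. In (b), $J$ is finite at a strictly increasing linear rate. Also $J\ge c\,m^{4/3}(B-m)^{-2/3}$ for some $c>0$, by Jensen's inequality. ∎

Lemma 6.1 below gives $R_n(\hat S,r)=A(r)/n+O(n^{-3/2})$, where
$$A(r)=\int_0^1w(t)S(t)^2\int_0^t\sigma^2(u)\,du\,dt .$$
So when $0<J<\infty$, the best guaranteed gain equals what Kaplan–Meier would obtain from $\{\kappa J/A+o(1)\}n^{2/3}$ further observations.

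*Example.* Take the Weibull rate $r(t)=2t$, one of those simulated by Dykstra and Laud, with $w=1$ and $G=1$. Then $J\approx0.484$ and $A\approx0.149$. Asymptotically, monotonicity is worth between $0.4\,n^{2/3}$ and $3.3\,n^{2/3}$ observations.

The estimator (4.2) depends on nearly optimal solutions of (2.2). We have no closed form for these, or for $\kappa$. The right order of gain is available from an explicit formula.

**THEOREM 4.2.** Let $m>0$. For $h\le t\le1-h$ put
$$T(t)=\hat S(t)\Big[1+\frac32\Big(\hat H(t)-\frac1{2h}\int_{t-h}^{t+h}\hat H\Big)^+\Big],$$
and put $T=\hat S$ elsewhere. Then $\liminf_n n^{4/3}\inf_{\mathcal R}\Delta_n(T,r)>0$.

This estimate changes $\hat S$ only where $\hat H$ lies above its local average, which a convex function cannot do.

## 5. THE EXTENDED GAMMA BAYES ESTIMATOR

Under the extended gamma prior with parameters $(\alpha,\beta)$, the hazard rate $r(t)$ is the integral of $\beta$ over $[0,t)$ with respect to a gamma process with shape function $\alpha$. Call the prior *regular* if $\alpha$ is absolutely continuous and both $\alpha'$ and $\beta$ lie between positive constants on $[0,1]$. The priors in the numerical work of Dykstra and Laud are regular. Their estimate of the survival function is
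$$S^*(t)=E[e^{-H(t)}\mid\text{data}].$$

**THEOREM 5.1.** Fix a regular prior, and suppose that $G$ is Lipschitz on $[0,1]$. For every nonempty open $\mathcal U\subset\mathcal R$ there is a $c>0$ such that, for all large $n$,
$$\sup_{r\in\mathcal U}\{R_n(S^*,r)-R_n(\hat S,r)\}\ge c\,(\log n/n)^{4/3}.$$

The loss is thus of larger order than the finite gains of Section 4. Informally, the posterior favors hazard rates with too few steps. The cumulative hazard then resembles a polygon inscribed in a convex curve. Such polygons lie on one side of the curve, so averaging them does not remove their error. The theorem concerns the worst case in each neighborhood, and makes no claim about a single fixed $r$.

## 6. PROOFS OF THEOREMS

We write $O_2(a)$ and $o_2(a)$ for random variables whose $L^2$ norms are $O(a)$ and $o(a)$. The letters $c$ and $C$ denote positive constants. Put
$$M(t)=N(t)-\int_0^tYr,\qquad Z(t)=\int_0^t\frac{dM}{ny}=\frac1n\sum_{i=1}^n\psi_i(t).$$
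Here $\psi_i$ is the contribution of item $i$. The $\psi_i$ are independent, identically distributed, bounded martingales, with $E\psi_i(t)^2=\int_0^t\sigma^2$. Standard counting process facts are taken from Andersen et al. (1993).

**LEMMA 6.1.** Fix $K$. The following hold uniformly over $r\le K$, $G(1)\ge1/K$ and $t\le1$.

(a) $Y(t)/n-y(t)$, $\hat S(t)-S(t)$ and $Z(t)$ are $O(n^{-1/2})$ in $L^4$.

(b) $\hat S(t)-S(t)=-S(t)Z(t)+O_2(1/n)$.

(c) The increment of $\hat H-H-Z$ over an interval of length $l$ is $O_2(\sqrt l/n+n^{-2})$.

**PROOF.** Let $Y_*=\max\{Y,ny(1)/2\}$. Outside an event of exponentially small probability, $Y_*=Y$ and
$$\hat H-H=\int_0^\cdot\frac{dM}{Y_*},\qquad \hat S-S=-S\int_0^\cdot\frac{\hat S(u-)}{S(u)}\frac{dM(u)}{Y_*(u)} .$$
All the variables are bounded by powers of $n$, so that event is negligible. The martingales above, and $Z$, have at most $n$ jumps, each of size $O(1/n)$. Burkholder's inequality and the binomial moments give (a).

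By (a), both integrands differ from $1/(ny)$ by $O_2(n^{-3/2})$. Since $d\langle M\rangle\le nK\,dt$, (b) and (c) follow. ∎

**PROOF OF THEOREM 3.1.** We bound the gain of a Bayes estimator by integration by parts. This is the device behind the van Trees inequality (Gill and Levit, 1995) and the bounds of Golubev and Levit (1996).

*Reduction to a smooth rate.* Assume $J(r_0)<\infty$. Replace $r_0$ by $(1-\delta)r_0+\delta u$, where $u$ is linear and strictly increasing with values in $(m,B)$. For $\delta\le1/2$ the new integrand in (3.1) is at most a constant times one plus the old integrand, so $J$ converges as $\delta\to0$. Next extend the rate linearly beyond $[0,1]$ and mollify it. The derivatives stay bounded below and converge almost everywhere, so $J$ converges again.

It is therefore enough to prove the bound $\kappa J(r_1)$ for each smooth $r_1$ in the interior of $\mathcal U$ with $m<r_1<B$ and $r_1'>0$. A subscript 1 on $S$, $y$ or $\sigma$ refers to this rate.

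*The prior.* Fix $\eta\in(0,1/2]$, a length $L$, and a finitely supported prior $\nu$ on $\mathcal M_L$ with $\Gamma_\nu\le\Gamma(L)+1$. Starting from $t_0=0$, define
$$\ell_j=Lh\Big\{\frac{\sigma_1(t_j)}{(1-\eta)r_1'(t_j)}\Big\}^{2/3},\qquad t_{j+1}=t_j+\ell_j,\qquad \delta_j=r_1'(t_j)\ell_j .$$
The last block is cut off at 1. These choices give
$$n(1-\eta)^2\delta_j^2\ell_j=L^3\sigma_1^2(t_j).\tag{6.1}$$
Take independent $f_j\sim\nu$ and $x_j$, where $x_j/(\eta\delta_j)$ has density $\sin^2(\pi x/2)$ on $[0,2]$. On $[t_j,t_{j+1})$ put
$$r(t)=b_j+\frac{(1-\eta)\delta_j}L\,f_j\Big(\frac{L(t-t_j)}{\ell_j}\Big),$$
where $b_0=r_1(0)+x_0$ and $b_j=b_{j-1}+(1-\eta)\delta_{j-1}+x_j$.

Call this prior $\pi_n$. For large $n$ its paths are nondecreasing and lie between $r_1(0)$ and $3B$. By Hoeffding's inequality, $\|r-r_1\|_\infty\le h^{1/4}$, and hence $r\in\mathcal U$, except with probability smaller than any power of $n$.

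We may assume $0\le T\le1$. Then, by Lemma 6.1,
$$\inf_{\mathcal U}\Delta_n(T,r)\le\int_0^1w\,\big\|E[\hat S-S\mid\text{data}]\big\|^2dt+o(h^4),\tag{6.2}$$
$$E[\hat S-S\mid\text{data}]=-E[SZ\mid\text{data}]+o_2(h^2).$$
Norms and expectations here refer to the joint law of $r$ and the data. For $t$ in block $j$, we split $Z(t)$ at $t_j$.

*Earlier blocks.* We claim that, uniformly in $t$,
$$\big\|E[S(t)Z(t_j)\mid\text{data}]\big\|\le\frac{Ch^2}{\eta L}+o(h^2),\tag{6.3}$$
with $C$ free of $\eta$ and $L$. We may take $j\ge1$. Replacing $S(t)$ by the observable $\hat S(t)\le1$ costs $O_2(1/n)$, so it suffices to treat $Z(t_j)$.

Let $Q_i=\int_{t_i}^{t_{i+1}}dM/r$, the derivative of the log likelihood in $b_i$. Let $a_i=1/\max\{Y(t_i)/n,\;G(1)e^{-3B}\}$. Then
$$Z(t_j)=\frac1n\sum_{i<j}a_ib_iQ_i+o_2(h^2).$$
Indeed, the difference is a martingale integral whose variance is of order at most
$$\frac1n\sum_i\ell_i\big[h^2+\{G(t_i)-G(t_{i+1})\}^2+1/n\big]=o(h/n).$$

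The derivative of the log likelihood in $x_i$ is $\sum_{k\ge i}Q_k$. Let $p_i$ be the derivative of the log prior density of $x_i$. Sum by parts, and then integrate by parts in each $x_i$ with the data held fixed. This gives
$$E\Big[\sum_{i<j}a_ib_iQ_i\Bigm|\text{data}\Big]=-E\Big[\sum_{i\le j}c_ip_i+\sum_{i<j}a_i(1+x_ip_i)\Bigm|\text{data}\Big],$$
where $c_0=r_1(0)$, $c_j=-a_{j-1}b_{j-1}$, and
$$c_i=(a_i-a_{i-1})b_{i-1}+a_i(1-\eta)\delta_{i-1},\qquad 0<i<j .$$

The variable $x_i$ is independent of the earlier parameters and of the data before $t_i$. Also $Ep_i=E(1+x_ip_i)=0$. So each of the two sums on the right has orthogonal terms. The second has norm $O(h^{-1/2})$. In the first, $\|p_i\|=\pi/(\eta\delta_i)\le C/(\eta Lh)$, the coefficients $c_0$ and $c_j$ are bounded, and $\sum_{0<i<j}Ec_i^2\to0$ by the continuity of $G$. Since $1/(nh)=h^2$, this proves (6.3).

*The current block.* For a complete block put
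$$W_n(s)=\frac{M(t_j+s\ell_j/L)-M(t_j)}{\{n\,y_1(t_j)\,r_1(t_j)\,\ell_j/L\}^{1/2}},\qquad 0\le s\le L .$$
At $t=t_j+s\ell_j/L$,
$$S(t)\{Z(t)-Z(t_j)\}=S_1(t_j)\sigma_1(t_j)\{\ell_j/(nL)\}^{1/2}W_n(s)+o_2(h^2).$$
The norm of its conditional expectation can only increase if we also condition on all parameters except $f_j$. Call the enlarged $\sigma$-field $\mathcal F_j$. The likelihood factors over blocks, and $f_j$ enters only the factor for block $j$.

Given $f_j=f$, the martingale central limit theorem gives $W_n\Rightarrow W$, along any sequence of complete blocks. By (6.1) and Taylor's formula, the log likelihood ratio of another support point $\tilde f$ to $f$ is
$$\int(\tilde f-f)\,dW_n-\tfrac12\int(\tilde f-f)^2+o_P(1).$$
The process $W_n$, recomputed under $\tilde f$, is $W_n+\int_0^\cdot(f-\tilde f)+o_P(1)$. These are the relations of the Gaussian problem. Since $\nu$ has finite support and $W_n$ has bounded fourth moments, Bayes' formula gives
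$$\int_0^L\big\|E[W_n(s)\mid\mathcal F_j]\big\|^2ds\to\Gamma_\nu$$
uniformly in $j$.

Now sum over blocks. The incomplete block contributes $O(h^5)$. Together with (6.3), this bounds the integral in (6.2) by
$$h^4\Big[\big\{(1-\eta)^{-2/3}J(r_1)\,\Gamma_\nu/L\big\}^{1/2}+\frac C{\eta L}\Big]^2+o(h^4).\tag{6.4}$$
Let $L\to\infty$ along a sequence with $\Gamma(L)/L\to\kappa$, and then let $\eta\to0$. ∎

**PROOF OF LEMMA 4.1.** Fix $\eta$, and choose an integer $K$ with $\kappa(K\eta/4)^{-2/3}\le\eta/2$. We shall take $L$ large. Put $s_0=L^{-3/2}$ and $d=\eta L/4$, and call $[s_0,L-s_0]$ the core.

*Rules for known ranges.* For $k=0,\dots,K$, consider the Gaussian problem on the core with range $[0,(k+2)d]$. By (2.3) it has a rule $g_k$ with guaranteed gain at least
$$\kappa L\{(k+2)d/L\}^{-2/3}-o(L).\tag{6.5}$$
Truncate $g_k$ at $\pm L^{2/3}$. This does not increase $(W-g_k)^2$ when $|W|\le L^{2/3}$, and leaves it at most $4W^2$ otherwise. The cost is therefore $o(1)$.

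Next approximate the $g_k$, in Lebesgue times Wiener measure, by smooth compactly supported functions with the same bound. Their arguments are a time interior to the core and a common finite set of values of the path. For fixed $L$ the likelihood ratios with respect to Wiener measure are bounded in $L^2$ over each class. The gains therefore converge uniformly, and we may assume that the $g_k$ have this smooth form and satisfy (6.5).

*Estimating the range.* Put $A_-=U(s_0)/s_0$ and $A_+=\{U(L)-U(L-s_0)\}/s_0$. Their noise terms have standard deviation $L^{3/4}$. Let $\mathcal E$ be the event that both noise terms are at most $L^{7/8}$ in absolute value. Its complement has probability at most $4\exp(-L^{1/4}/2)$. On $\mathcal E$,
$$A_--L^{7/8}\le f\le A_++L^{7/8}\quad\text{on the core}.$$

Choose smooth $\chi_k\ge0$, supported in $(k-1,k+1)$, whose sum over $0\le k\le K$ is at most 1 and equals 1 on $[-1/2,K]$. With $x=(A_+-A_-)/d$, define on the core
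$$g=\sum_k\chi_k(x)\,g_k(s,\tilde U),\qquad \tilde U(s)=U(s)-U(s_0)-(A_--L^{7/8})(s-s_0).$$
Put $g=0$ elsewhere. This rule satisfies (a) and (b).

Suppose that $\mathcal E$ holds and that $2L^{7/8}\le d/2$. Whenever $\chi_k(x)>0$, the drift of $\tilde U$ lies in $[0,(k+2)d]$, and $(k+2)d\le V+\eta L$. If $V\le(K-1)d$, the weights $\chi_k(x)$ sum to 1.

The noise $W(s)-W(s_0)$ on the core is independent of $A_\pm$. The remaining noise $W(s_0)$ changes (2.1) by at most $2s_0^{1/2}L^{5/3}=o(L)$, and the complement of $\mathcal E$ contributes $o(1)$. Conditioning on $A_\pm$ and using concavity, we obtain, uniformly in $f$,
$$\mathcal G(g,f)\ge\kappa L\,(V/L+\eta)^{-2/3}\,1\{V\le(K-1)d\}-o(L).$$
By the choice of $K$, this implies (4.1) for large $L$. ∎

**PROOF OF THEOREM 4.1.** First fix $\eta$. All bounds are uniform over the classes in Lemma 6.1, with $r$ nondecreasing.

Let $t=t_j+hs$ and $q=\tilde S(t)-\hat S(t)$. Put $\xi(u)=h^{-2}\{Z(t_j+hu)-Z(t_j)\}$, and let $\boldsymbol\xi$ list its values at $L$ and at the points used by $v$. In (4.2), replace $\hat S(t_j)$, $Y(t_j)/n$ and the increments of $\hat H$ by $S(t_j)$, $y(t_j)$ and the increments of $H+Z$. Lemma 6.1 gives
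$$q=h^2\Psi(\boldsymbol\xi)+O_2(h^2n^{-1/2}).$$
The nonrandom function $\Psi$ depends on $n$, $t$ and $r$. It and its first three derivatives are uniformly bounded, because $g$ and $\chi$ have compact support. The reduction in mean squared error at $t$ is therefore
$$2h^2S(t)\,E[Z(t)\Psi]-h^4E\Psi^2+O(h^5).\tag{6.6}$$

The error $Z(t_j)$ is much larger than $q$, so its correlation with $\Psi$ needs a separate argument. Write $\boldsymbol\xi=\boldsymbol\xi'+h\zeta$, where $\zeta$ consists of the increments of $\psi_1$ after $t_j$, and $\boldsymbol\xi'$ is independent of item 1. By symmetry,
$$E[Z(t_j)\Psi]=E[\psi_1(t_j)\Psi(\boldsymbol\xi'+h\zeta)].$$
Expand about $\boldsymbol\xi'$. The constant term vanishes because $E\psi_1(t_j)=0$, and the linear term vanishes because $\psi_1$ is a martingale. Hence
$$E[Z(t_j)\Psi]=O(h^2E|\zeta|^2)=O(h^3).\tag{6.7}$$
So (6.6) equals $h^4E[2S(t)\xi(s)\Psi-\Psi^2]+O(h^5)$.

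Put $\sigma_j^2=\{H(t_{j+1})-H(t_j)\}/\{\ell y(t_j)\}$. The blocks on which $r$ or $y$ varies by more than $\sqrt h$ have total length $O(\sqrt h)$, and may be ignored. On any other block, $(\xi(s),\boldsymbol\xi)$ is a sum of independent centered vectors of size $O(h)$, and its covariance is that of $\sigma_jW$ up to $O(\sqrt h)$. Lindeberg's argument lets us replace $\xi$ by $\sigma_jW$ with error $o(1)$. We may also replace the estimated variance inside $\Psi$ by $\sigma_j^2$, from which it differs by $O_2(h)$.

With $f_j(s)=r(t_j+hs)/(h\sigma_j)$, integration over $t$ gives
$$h^{-4}\Delta_n(\tilde S,r)=\sum_jh\,w(t_j)S(t_j)^2\sigma_j^2\;\mathcal G\big(\chi(\sigma_j)g,f_j\big)+o(1).\tag{6.8}$$
Terms with $\sigma_j=0$ are zero. By a diagonal argument, choose $\eta_n\to0$ so slowly that $\ell\to0$ and (6.8) still holds uniformly for every $K$.

Let $D_n$ and $c_n$ be the step functions whose values on block $j$ are
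$$\{r_n(t_{j+1})-r_n(t_j)\}/\ell\qquad\text{and}\qquad w(t_j)S(t_j)^2\chi(\sigma_j)\sigma_j^{8/3},$$
computed under $r_n$. Both are zero on the incomplete block. Since $\mathcal G(\chi g,f)\ge\chi\,\mathcal G(g,f)$, formulas (4.1) and (6.8) give, for each $\delta>0$,
$$h^{-4}\Delta_n(\tilde S,r_n)\ge\kappa\int_0^1c_n\,(D_n+\delta)^{-2/3}-o(1).$$
Here $c_n$ converges in $L^1$ to $c_\infty=wS^2\sigma^{8/3}$, computed under $r_0$.

Partition a compact subinterval of $(0,1)$ at continuity points of $r_0$. On each piece $I$, the mean of $D_n$ tends to the difference quotient $d_I$ of $r_0$. By Jensen's inequality, the lower limit of the last integral is at least
$$\sum_I|I|\,(\inf_Ic_\infty)\,(d_I+\delta)^{-2/3}.$$
Let the mesh tend to zero and the subinterval grow to $(0,1)$. Fatou's lemma gives the bound $\int c_\infty(r_0'+\delta)^{-2/3}$, which increases to $J(r_0)$ as $\delta\downarrow0$. ∎

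**PROOF OF THEOREM 4.2.** Let $h^2\xi$ and $-h^2\mu(t)$ be the differences between $Z(t)$ and $H(t)$, respectively, and their averages over $[t-h,t+h]$. Then $\mu\ge0$, $\int\mu\le B/6$, and $\xi$ has bounded fourth moment. Formula (6.6) holds with $\Psi=\frac32S(t)(\xi-\mu)^+$.

Apply the argument for (6.7) at time $t-h$. The Taylor remainder is now at most $Ch|\zeta|\,1\{|\xi'-\mu|\le Ch\}$. We have $E|\zeta|=O(h)$, and the indicator has mean $O(h)$ by the Berry–Esseen theorem, since $m>0$. So (6.7) still holds.

Outside a set of $t$ of measure $O(\sqrt h)$, the central limit theorem and the calculation of (2.4) show that (6.6) is at least
$$h^4\big\{\tfrac38S^2\sigma^2\,\Phi(-\sqrt6\,\mu/\sigma)-o(1)\big\}.$$
On the exceptional set it is $O(h^4)$. Now use $\sigma^2\ge m$ and Jensen's inequality. ∎

**PROOF OF THEOREM 5.1.** Put $\varepsilon=(\log n/n)^{1/3}$. Choose a smooth $r_1\in\mathcal U$ as in the proof of Theorem 3.1, and take the prior $\pi_n$ with $L=1$ and $\eta=1/2$. Let $T_\pi$ be its Bayes estimator. Write $\|\cdot\|_\pi$ for the $L^2$ norm with respect to $w\,dt$ and the joint law under $\pi_n$.

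The $\pi_n$-average of $R_n(S^*,r)-R_n(\hat S,r)$ is
$$\|S^*-T_\pi\|_\pi^2-\|\hat S-T_\pi\|_\pi^2\ge\tfrac12\|S^*-\hat S\|_\pi^2-2\|\hat S-T_\pi\|_\pi^2 .$$
The last term is $O(h^4)=o(\varepsilon^4)$ by (6.4), and $\pi_n(\mathcal U^c)$ is negligible. It is therefore enough to show that
$$\int_0^1|S^*-\hat S|\,dt\ge c\,\varepsilon^2\quad\text{with probability tending to one.}\tag{6.9}$$

From now on, $r_0$ is the true rate. It is any path of $\pi_n$ with $\|r_0-r_1\|_\infty\le h^{1/4}$, and all bounds are uniform over these paths. The symbols $H_0$, $S_0$, $y$ and $M$ refer to $r_0$. Interpolating the levels $b_j$ gives a Lipschitz function $\bar r$ with
$$c\le\bar r'\le C,\qquad |\bar r-r_0|\le Ch .$$
We write $r$ for a draw from the extended gamma posterior, $E^*$ for posterior expectation, and $e=\sqrt r-\sqrt{r_0}$. Norms of functions are taken on $[0,1]$.

*Step 1: bounds on the data.* With probability tending to one, $\sup|Y/n-y|\le n^{-2/5}$ and no failure occurs before $n^{-2}$. By Bernstein's inequality we may also assume that every interval $[t,1]$ contains at most $C\{n(1-t)+\log n\}$ failures. Consequently
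$$\int u\,dN\le Cn\int u+C\,u(1)\log n\qquad\text{for all nondecreasing }u\ge0.\tag{6.10}$$
We may further assume that, for all $u$ of bounded variation,
$$\Big|\frac1n\int u\,dM\Big|\le(\log n)^{-1/7}\{\varepsilon\|u\|_2+\varepsilon^2\,\mathrm{TV}(u)\}.\tag{6.11}$$

To prove (6.11), average $u$ over cells $I$ of length about $h$. The averaged function contributes to $\int u\,dM$ at most $\|u\|_2\{\sum M(I)^2/|I|\}^{1/2}$, and the second factor is $O_P(nh)$. The remainder contributes at most $C\,\mathrm{TV}(u)$ times the largest oscillation of $M$ on a cell. That oscillation is $O_P(\sqrt{nh\log n})$, by Bernstein's inequality for martingales. Finally, $nh=n\varepsilon(\log n)^{-1/3}$ and $\sqrt{nh\log n}=n\varepsilon^2(\log n)^{-1/6}$.

We work on these events from here on.

*Step 2: the posterior is at distance of order $\varepsilon$.* By Theorems 3.2 and 3.3 of Dykstra and Laud, the posterior is a mixture of extended gamma laws. Each has scale
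$$\hat\beta(t)=\Big\{1/\beta(t)+\int_t^1Y\Big\}^{-1}\le\frac C{1+n(1-t)},$$
and shape $\alpha$ plus one unit atom before each failure time. By (6.10), each cumulant of $r(1)$ under such a law is $O(\log n)$. Hence
$$E^*r(1)^p=O(\log^pn)\quad\text{for every }p.\tag{6.12}$$

We next compare prior masses, in the manner of Ghosal, Ghosh and van der Vaart (2000) and Castillo (2008). Salomond (2014) obtained the corresponding upper rate for monotone densities. Let
$$\mathcal L(r)=\int\log(r/r_0)\,dN-\int(r-r_0)Y .$$
The inequality $\log x\le2(\sqrt x-1)$ gives
$$\mathcal L(r)\le2\int(e/\sqrt{r_0})\,dM-\int e^2Y .$$
For a large constant $K$, (6.10) gives
$$\mathcal L(r)-\mathcal L(r\wedge K)\le-cn\int(r-K)^++C\log n\,\log^+r(1).$$
Apply the first bound and (6.11) to $r\wedge K$. Truncation at $K$ lowers $\|e\|_2^2$ by at most $\int(r-K)^+$. Therefore
$$\mathcal L(r)\le2n\varepsilon^2-cn\|e\|_2^2\qquad\text{whenever }r(1)\le n.\tag{6.13}$$
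In the other direction, (6.11) gives $\mathcal L(r)\ge-Cn\varepsilon^2$ whenever $|r-r_0|\le C\varepsilon$ on $[n^{-2},1]$.

Under the prior, jumps of size $x$ at time $t$ form a Poisson process with intensity $x^{-1}e^{-x/\beta(t)}dx\,d\alpha(t)$. Comparison with a gamma variable shows that, for $x\le1/2$,
$$P(\text{the increment over a given interval of length }l\text{ exceeds }x)\le C\,l\log(1/x).\tag{6.14}$$

Divide $[0,1]$ into $[0,n^{-2})$ and $\lceil1/\varepsilon\rceil$ further equal cells. Prescribe the increment $\bar r(0)$ on the first cell and the increments of $\bar r$ on the others, each to within $\varepsilon^2$. A cell meets its requirement if one jump is within $\varepsilon^2/2$ of the target and the other jumps total at most $\varepsilon^2/2$. This has probability at least $n^{-3}$. Since $\varepsilon^{-1}\log n=n\varepsilon^2$, the prior expectation of $e^{\mathcal L}$ is at least $e^{-Cn\varepsilon^2}$.

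Now suppose that $\int_{1/4}^{3/4}e^2\le\delta^2$, where $\delta=c_1\varepsilon$. For a large constant $A$, we have $|r-r_0|\le A\delta$ on all of $[1/4,3/4]$ except a set of measure at most $1/12$. Divide this interval into $k$ equal cells of length about $A'\delta$. In at least half of the cells, both outer thirds contain a point where that inequality holds. If $A'$ is large, $r$ rises by more than $\delta$ on each such cell, because $\bar r'\ge c$ and $h=o(\delta)$. By (6.14) and independence, the prior probability of this is at most
$$2^k\delta^{k/4}\le\exp(-cn\varepsilon^2/c_1).$$

Combine the last two paragraphs with (6.12) and (6.13). For small $c_1$ and large $C_1$, the set
$$\mathcal A=\Big\{r:\ \|e\|_2\le C_1\varepsilon,\ \ \int_{1/4}^{3/4}e^2\ge c_1^2\varepsilon^2\Big\}$$
has posterior probability $1-O(n^{-p})$ for every $p$. By (6.12), its complement is negligible in all the expectations below. On $\mathcal A$ we have $r-r_0=2\sqrt{r_0}\,e+e^2$, so $\|r-r_0\|_1\le C\varepsilon$.

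*Step 3: an identity for the posterior.* For smooth $\varphi$, multiply each jump of $r$ at time $t$ by $e^{\theta\varphi(t)}$. This changes the scale function from $\beta$ to $\beta e^{\theta\varphi}$. The new law has density
$$\exp\Big\{-\theta\int\varphi\,d\alpha+\int(1-e^{-\theta\varphi})\,\frac{dr}\beta\Big\}$$
with respect to the old one (Tsilevich, Vershik and Yor, 2001). Such changes of variable were used to study posterior bias by Castillo and Rousseau (2015).

The derivative of $\mathcal L$ at $\theta=0$ is
$$Q_\varphi=\int a_r\,(dN-rY\,dt),\qquad a_r(t)=\frac1{r(t)}\int_{[0,t)}\varphi\,dr=\varphi(t)-\frac1{r(t)}\int_0^tr\varphi' .$$
Its second derivative is at most $Cn\{1+r(1)\}$ in absolute value. Differentiate the change of variables formula for the prior expectation of $e^{\mathcal L}$ once and twice. The exponential moments of $r(1)$ justify this. Using (6.12), we obtain
$$E^*Q_\varphi=E^*\int\varphi\,\Big(\frac{dr}\beta-d\alpha\Big)=O(\log n),\qquad E^*Q_\varphi^2=O(n\log n).\tag{6.15}$$
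The function $a_r$ is a running weighted average of $\varphi$, and is monotone when $\varphi$ is. So its size and total variation are bounded independently of $r$.

*Step 4: the cumulative hazard is more accurate than $\varepsilon$.* Let $a$ be smooth with $a'(0)=0$, and take $\varphi=a+a'r_1/r_1'$. The last expression for $a_r$ equals $a$ at $r=r_1$. Thus $a_r\to a$ in $L^2$, uniformly on $\mathcal A$. By (6.11),
$$Q_\varphi/n=-2\int a\,y_1\sqrt{r_1}\;e+o(\varepsilon)\qquad\text{on }\mathcal A .$$
By (6.15), $\int a\,y_1\sqrt{r_1}\,(e/\varepsilon)\to0$ in posterior probability.

The functions $a\,y_1\sqrt{r_1}$ are dense in $L^2$, and $e/\varepsilon$ is bounded in $L^2$ on $\mathcal A$. The convergence therefore holds uniformly over the compact family $\{\sqrt{r_1}\,1_{[0,t]}:0\le t\le1\}$. It follows that
$$E^*\|H-H_0\|_\infty^2=o(\varepsilon^2).\tag{6.16}$$

*Step 5: the bias.* Put $d\mu=(rY\,dt-dN)/n$. The choices $\varphi=1$ and $\varphi(t)=t$ give $a_r=1$ and $a_r=t-H/r$. Define
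$$u(t)=\frac1{\bar r(t)}\int_0^t\bar r,\qquad z(t)=t-u(t)-1+u(1).$$
Then $z$ is nonrandom and uniformly Lipschitz, and $z(1)=0$. By (6.15),
$$E^*\int z\,d\mu=E^*\int(H/r-u)\,d\mu+O(\log n/n).$$
Also
$$\frac Hr-u=-\frac Hr\,\frac{r-r_0}{r_0}+\frac{H-H_0}{r_0}+O(h).\tag{6.17}$$

The left side of (6.17) is bounded and has bounded variation. On $\mathcal A$ its $L^2$ norm is $O(\varepsilon)$, because $H/r\le1$ and $\min(1,|r-r_0|)\le C|e|$. Now write $d\mu=(r-r_0)(Y/n)\,dt-dM/n$. The martingale part contributes $o(\varepsilon^2)$ by (6.11). In the other part, the last two terms of (6.17) contribute $o(\varepsilon^2)$ by (6.16). On $\mathcal A$, $H$ is bounded below on $[1/4,3/4]$, and $(r-r_0)^2/r\ge e^2$ always. Hence
$$E^*\int z\,d\mu=-E^*\int\frac{H\,(r-r_0)^2}{r\,r_0}\,\frac Yn\,dt+o(\varepsilon^2)\le-c\,\varepsilon^2 .\tag{6.18}$$

On the other hand, $d\mu=(Y/n)\,d(H-\hat H)$. Replacing $Y/n$ by $y$ changes $\int z\,d\mu$ by
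$$\int z\,(Y/n-y)\,\{(r-r_0)\,dt-dM/Y\}=O(n^{-2/5}\varepsilon)+O_P(1/n)$$
on $\mathcal A$. The function $zy$ is uniformly Lipschitz and vanishes at 1. Integration by parts in (6.18) therefore gives $\|E^*H-\hat H\|_1\ge c\,\varepsilon^2$, with probability tending to one.

Finally, Taylor's formula, (6.16) and Lemma 6.1 give
$$S^*-\hat S=-S_0\,(E^*H-\hat H)+o_P(\varepsilon^2)\qquad\text{in }L^1 .$$
This proves (6.9). ∎
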